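# Beyond Matched Worlds: A Universal Target for JEPAs

Claude

*Autonomous unpublished manuscript*

## Abstract

A distribution-matched Joint-Embedding Predictive Architecture (JEPA) must commit to a target distribution before the latent geometry is known. Nicollier et al. (2026a) proved linear recovery when the target equals the latent distribution and the world is linearly admissible. Their theory does not say which target to use otherwise. We answer this question for all closed latent manifolds. A sequence of isotropic targets recovers every such world if and only if its affine images approximate balanced one-hot codes of every size. Gaussian, spherical, and toroidal targets fail this test, however wide they are.

We then give an explicit *atlas target*, which depends only on its width $K$, a smoothness order $s$, and an upper bound on the latent dimension $m$. For every encoder with excess alignment loss $\varepsilon$, the worst-case squared error of a linear probe on $C^s$ tasks is of order exactly $K^{-2s/m}+\varepsilon$. No representation has a better rate in $K$, even one designed with full knowledge of the world. The result requires no admissibility, symmetry, or eigenvalue separation. Under whitening alone, the same excess loss permits an error of order $(\log 1/\varepsilon)^{-s}$. On closed admissible worlds, an atlas target also recovers the state up to an orthogonal map, without labels and at a width polylogarithmic in the inverse error.

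## 1 Introduction

A JEPA trained by distribution matching pulls together the representations of related observations while holding their marginal law fixed. Proposed laws include the isotropic Gaussian (Balestriero & LeCun, 2025) and the uniform distribution on a sphere (Nicollier et al., 2026b).

Existing recovery theorems tie this choice to the hidden state. Klindt et al. (2026) show that a Gaussian target recovers a Gaussian world. Nicollier et al. (2026a) identify a class of *linearly admissible* manifold worlds, each recovered when its own distribution is the target. In their experiments other targets do worse, and they conclude that choosing a target for an unknown world means choosing an inductive bias.

A learner that sees only observations does not know the dimension, topology, or density of the latent space. Nor can it expect that space to be admissible. We therefore ask whether a target can be fixed in advance so that good alignment forces linear recovery in every world, and how much width this costs.

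This paper makes three contributions.

- We characterize the sequences of isotropic targets that recover every closed world. We also show that bounded kurtosis imposes an error floor that width cannot remove.
- We construct a target for which nearly optimal encoders attain the best possible linear-probe rate on all closed worlds up to a given dimension. The dependence on the excess loss is linear, which is also optimal.
- We obtain approximate orthogonal identifiability of closed admissible worlds without knowing the manifold or its distribution.

## 2 Related Work

**Positioning.** The closest results are those of Klindt et al. (2026) and Nicollier et al. (2026a). We keep the positive-pair model and alignment objective of the latter, and drop both the matched target and admissibility. The optimality arguments for Gaussian and spherical embeddings (Balestriero & LeCun, 2025; Nicollier et al., 2026b) treat the task as a function of the embedding. Our tasks are functions of the latent state, so the error includes whatever the target prevents the encoder from representing.

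**Spectral representations.** Second-moment objectives learn the leading eigenfunctions of the positive-pair operator (HaoChen et al., 2021; Balestriero & LeCun, 2026). These features are minimax optimal for approximately view-invariant tasks (Johnson et al., 2023). Zhai et al. (2024) control suboptimal encoders through a trace gap, for tasks in the associated kernel space. Our residual $\mathcal R$ is a quantity of that kind. For a heat kernel, however, the kernel space contains only infinitely smooth functions. The main new step here is that a suitable target makes the residual control every $C^s$ task linearly.

**Clusters and charts.** Balanced cluster assignments are used by Asano et al. (2020) and Caron et al. (2020), and Jiao et al. (2025) match a mixture with orthogonal centers. Korman (2021) trains encoders that output a chart index and local coordinates, regularized toward uniformity. Tandon et al. (2026) match a uniform ball within each cluster. The chart-valued output is therefore not new. We add an orthonormal polynomial lift of the local coordinates, and we prove that alignment then produces localized charts of optimal accuracy.

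**Approximation and transport.** Local approximation of data manifolds is well developed (Allard et al., 2012), and our lower bound in $K$ is the classical argument for Kolmogorov widths (Pinkus, 1985). We rewrite alignment as reconstruction of the diffusion map (Coifman & Lafon, 2006). The passage from constrained reconstruction to optimal transport is the one behind Wasserstein auto-encoders (Tolstikhin et al., 2018). Lemma A.3 compares polynomial degrees, an idea also used to identify polynomial decoders (Ahuja et al., 2023).

## 3 The World and the Learner

We use the World–Learner framework of Klindt et al. (2026), in the manifold form given by Nicollier et al. (2026a).

### 3.1 The World

**Definition 3.1 (Closed world).** A closed world consists of:

1. a smooth, compact, connected submanifold $\mathcal M\subset\mathbb R^d$ without boundary, of dimension $m\ge1$;
2. a probability measure $p$ with a smooth positive density on $\mathcal M$;
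3. a lag $t>0$, and an observation map $g$ with a measurable left inverse.

A positive pair is $(g(Z),g(Z'))$. Here $Z\sim p$, and $Z'$ is obtained from $Z$ by running for time $t$ the diffusion with generator $D_p=p^{-1}\operatorname{div}_{\mathcal M}(p\nabla_{\mathcal M}\,\cdot\,)$.

Let $\phi_0=1,\phi_1,\dots$ be an orthonormal eigenbasis of $-D_p$ in $L^2(p)$, with eigenvalues $0=\lambda_0<\lambda_1\le\lambda_2\le\cdots$. Write $\rho_i=e^{-t\lambda_i}$.

A *task* is a function $\psi:\mathcal M\to\mathbb R$. Its norm $\|\psi\|_{C^s}$ is the infimum of $\max_{|\beta|\le s}\sup|\partial^\beta\tilde\psi|$ over extensions $\tilde\psi\in C^s(\mathbb R^d)$. This is equivalent to the usual norms defined by charts.

### 3.2 The Learner

A *target of width $K$* is a probability measure $q$ on $\mathbb R^K$ with mean zero and covariance $I_K$. Spheres, flat tori, and other standard targets are rescaled accordingly.

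An encoder $f$ induces the map $h=f\circ g$, and every measurable $h:\mathcal M\to\mathbb R^K$ arises in this way. We call $h$ *feasible* if $h_\#p=q$. Feasible maps exist because $p$ has no atoms. Define

$$
\mathcal L(h)=\mathbb E\|h(Z)-h(Z')\|^2,\qquad
\mathcal L^\star(q)=\inf_{h_\#p=q}\mathcal L(h),\qquad
\varepsilon(h)=\mathcal L(h)-\mathcal L^\star(q).
$$

All results are stated in terms of the excess $\varepsilon(h)$, so the infimum need not be attained.

We evaluate a representation through affine probes:

$$
e_h(\psi)=\min_{c\in\mathbb R,\ a\in\mathbb R^K}\|\psi-c-\langle a,h\rangle\|_{L^2(p)},
\qquad
\mathcal E_s(h)=\sup_{\|\psi\|_{C^s}\le1}e_h(\psi)^2 .
$$

The latent coordinates are smooth tasks. Hence $\mathcal E_s$ controls linear recovery of the state from $Y=h(Z)$:

$$
1-R^2(Y\to Z)=\frac{\sum_{l=1}^d e_h(z_l)^2}{\operatorname{tr}\operatorname{Cov}(Z)}\le C\,\mathcal E_s(h).
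$$

## 4 Main Results

We first determine which targets work in all worlds. We then bound the accuracy that any target can reach and exhibit a target that reaches it.

The guiding fact is that alignment asks an affine image of the target to reproduce the diffusion map of the world (Lemma A.1). Every affine image of a Gaussian is Gaussian, whatever its width. A target with many separate pieces is far more flexible, because an affine map can place each piece independently.

**Definition 4.1 (Atlas target).** Fix integers $N\ge2$ and $k,s\ge1$. Let $\mathcal P$ be the space of polynomials on $[0,1]^k$ of total degree at most $s-1$, and let $D=\dim\mathcal P=\binom{k+s-1}{k}$. Let $\ell(u)\in\mathbb R^D$ list an $L^2$-orthonormal basis of $\mathcal P$, with $\ell_1=1$. For $(J,U)$ uniform on $\{1,\dots,N\}\times[0,1]^k$, set

$$
\widetilde Y=\sqrt N\,\mathbf e_J\otimes\ell(U),\qquad \mu=\mathbb E\widetilde Y,\qquad Y=\widetilde Y-\mu ,
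$$

where $\mathbf e_1,\dots,\mathbf e_N$ is the standard basis of $\mathbb R^N$. The atlas target $q_{N,k,s}$ is the law of $Y$.

We have $\mathbb E\widetilde Y\widetilde Y^\top=I$ and $\langle\widetilde Y,\mu\rangle=\|\mu\|^2=1$. Thus $q_{N,k,s}$ is a target on $\mu^\perp\cong\mathbb R^K$, with $K=ND-1$. The affine functions of $Y$ are exactly the functions $P_J(U)$ with $P_1,\dots,P_N\in\mathcal P$. For $s=1$, the target is a balanced one-hot code and does not depend on $k$.

**Necessary and sufficient conditions.** Given targets $q_n$, call a sequence of feasible maps $h_n$ *asymptotically optimal* if $\varepsilon(h_n)\to0$. Let $\nu_N$ be the uniform law on $\{\mathbf e_1,\dots,\mathbf e_N\}$, and let $W_2$ be the quadratic Wasserstein distance.

**Theorem 4.2 (Characterization of universal targets).** *For a sequence of targets $q_n$ of arbitrary widths, the following are equivalent.*

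1. *In every closed world, every asymptotically optimal sequence satisfies $R^2(h_n(Z)\to Z)\to1$.*
2. *In every closed world, every asymptotically optimal sequence satisfies $e_{h_n}(\psi)\to0$ for all $\psi\in L^2(p)$.*
3. *In some closed world, some feasible sequence satisfies $e_{h_n}(\psi)\to0$ for all smooth $\psi$.*
4. *For every $N\ge2$, there are affine maps $A_n$ with $W_2((A_n)_\#q_n,\nu_N)\to0$.*

Condition 4 involves neither a world nor an encoder. Atlas targets with a growing number of charts satisfy it, as one sees by merging the charts into $N$ nearly equal groups. The proof that 4 implies 2 needs only $\sum_i\rho_i<\infty$, so it also covers the Gaussian world.

**Limits on every target.** Define the kurtosis of a target by $\kappa(q)=\sup_{\|a\|=1}\int\langle a,y\rangle^4\,dq(y)\in[1,\infty]$.

**Theorem 4.3 (Lower bound).** *For every closed world and $s\ge1$, there is $c>0$ such that, for every target $q$ of width $K$ and every feasible $h$,*

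$$
\mathcal E_s(h)\ge c\left(\min\{K,\kappa(q)\}^{-2s/m}+\varepsilon(h)\right).
$$

*The bound $\mathcal E_s(h)\ge cK^{-2s/m}$ holds for every $h\in L^2(p;\mathbb R^K)$, with no distributional constraint.*

The target in this theorem may be tailored to the world. The next theorem, which is our main result, shows that tailoring can gain at most a constant factor.

**Optimal recovery.**

**Theorem 4.4 (Universal optimal recovery).** *Fix $k,s\ge1$. For every closed world of dimension $m\le k$, there is a constant $C$, depending only on the world, $k$, and $s$, with the following property. For every $N\ge2$ and every measurable $h$ with $h_\#p=q_{N,k,s}$,*

$$
\mathcal E_s(h)\le C\left(K^{-2s/m}+\varepsilon(h)\right). \tag{1}
$$

*More generally, $\mathcal E_\sigma(h)\le C(K^{-2s/m}+\varepsilon(h))^{\sigma/s}$ for $\sigma=1,\dots,s$. Moreover, there are points $a_1,\dots,a_N\in\mathcal M$ such that the chart index $J$ of $h(Z)$ satisfies*

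$$
\mathbb E\|Z-a_J\|^{2s}\le C\left(K^{-2s/m}+\varepsilon(h)\right). \tag{2}
$$

Together, Theorems 4.3 and 4.4 give

$$
\mathcal E_s(h)\asymp K^{-2s/m}+\varepsilon(h)
\qquad\text{for every feasible }h .
$$

Up to constants and the unavoidable width term, the excess alignment loss equals the worst-case downstream error. Inequality (2) describes what is learned. Although no continuity is imposed, a well-aligned encoder must divide the world into charts of average radius $O(K^{-1/m})$.

**Approximate matching.** A finite penalty can replace the exact constraint.

**Corollary 4.5 (Finite regularization weight).** *In the setting of Theorem 4.4, let $\alpha\ge7\sqrt K$. Suppose that $h$ minimizes $\mathcal L(h)+\alpha W_2(h_\#p,q_{N,k,s})$ over $L^2(p;\mathbb R^K)$ up to an error $\varepsilon$. Then $\mathcal E_s(h)\le C(K^{-2s/m}+\varepsilon)$.*

This objective is continuous on $L^2$, so it has smooth $\varepsilon$-minimizers for every $\varepsilon>0$.

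**Recovery without labels.** Following Nicollier et al. (2026a), a centered world with covariance $c_pI_d$ is *linearly admissible* if, for some $\lambda>0$:

- $p\propto e^{-\lambda\|z\|^2/2}$;
- $\Delta_{\mathcal M}z=-\lambda z^\perp$, where $z^\perp$ is the normal part of $z$;
- the coordinates $z_1,\dots,z_d$ span the first nonconstant eigenspace.

For such a world, write $\rho=\rho_1$ and $\rho_{\rm nl}=\rho_{d+1}<\rho$.

**Theorem 4.6 (Orthogonal identifiability with unknown geometry).** *Consider a closed linearly admissible world of dimension $m\le k$. Let $h$ be feasible for the atlas target with $N=s\ge2$, and assume that its width satisfies $K\ge d$. Let the rows of $V\in\mathbb R^{d\times K}$ be $d$ leading orthonormal eigenvectors of $\mathbb E[h(Z)h(Z')^\top]$. Then*

$$
\min_{Q\in O(d)}\mathbb E\left\|Vh(Z)-\frac{QZ}{\sqrt{c_p}}\right\|^2
\le\frac{\varepsilon(h)+C\exp\!\big(-K^{1/(k+1)}\big)}{\rho-\rho_{\rm nl}},
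$$

*where $C$ depends only on the world.*

The matrix $V$ is computed from unlabeled pairs, and $d$ enters only after training. The bound has the same form as the matched-target guarantee of Nicollier et al. (2026a), with one additional term. That term falls below $\delta$ at width $O(\log^{k+1}(1/\delta))$.

**The role of the full distribution.** Suppose that only the mean and covariance are constrained. Then $(\phi_1,\dots,\phi_K)$ is an exact optimum, and it also attains the rate $K^{-2s/m}$. That guarantee is very unstable.

**Proposition 4.7 (Instability of whitening).** *For every closed world and $s\ge1$, there is $c>0$ with the following property. For every $K$ and $0<\varepsilon\le1/2$, some centered $h$ with covariance $I_K$ minimizes $\mathcal L$ among such maps up to $\varepsilon$, and yet $\mathcal E_s(h)\ge c(\log1/\varepsilon)^{-s}$.*

To guarantee error $\delta$, whitening therefore needs an excess loss of at most $\exp(-c\,\delta^{-1/s})$. The atlas target needs an excess of order $\delta$.

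## 5 Why the Target Geometry Need Not Match

Gaussian and spherical targets have $\kappa\le3$. The same holds for products of spheres, including flat and Clifford tori, because fourth cumulants add over independent factors. By Theorem 4.3, these targets have an error floor in every closed world. Reaching the optimal rate requires $\kappa(q)\gtrsim K$. Atlas targets meet this requirement because each block of $\widetilde Y$ is active with probability $1/N$.

The floor is visible even for a single angle. Let $Z$ be uniform on the circle of radius $\sqrt2$, and let $Y$ be standard Gaussian of any width $K\ge2$. Let $\gamma_1,\gamma_2\le1$ be the singular values of $\mathbb E[ZY^\top]$. For a suitable standard planar projection $G$ of $Y$,

$$
\gamma_1+\gamma_2=\mathbb E\langle Z,G\rangle\le\sqrt2\,\mathbb E\|G\|=\sqrt\pi .
$$

Hence $R^2=(\gamma_1^2+\gamma_2^2)/2\le(1+(\sqrt\pi-1)^2)/2<0.8$. An atlas target gives $1-R^2=O(K^{-2s}+\varepsilon)$ in the same world.

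The parameters $k$ and $s$ can be removed by using several heads. Enumerate all pairs $(k_l,s_l)$, $l\ge1$. Give head $l$ the widest atlas target with these parameters and width at most $2^{-l}K$, omitting the head if none fits. Constrain each head separately. The total excess is then the sum of the excesses of the heads. Applying Theorem 4.4 to the head with $(k_l,s_l)=(m,s)$ gives (1) for large $K$, and $\mathcal E_s\le1$ covers the remaining widths. This single objective thus attains the optimal rate for every closed world and every smoothness order.

Knowing the geometry remains useful when only the state itself is wanted. On an admissible world, the matched target recovers it exactly at width $d$.

## 6 Conclusion

Linear recovery by a distribution-matched JEPA does not require a target that resembles the latent space. It holds in all closed worlds exactly when the targets asymptotically contain one-hot codes. Adding local polynomial coordinates to such a code gives the optimal dependence on both width and excess loss.

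These are population results. The constants depend on the world, including its lag, and the exponent $2s/m$ is small in high intrinsic dimension. We have run no experiments, and we do not prove that gradient descent reaches a small excess loss.

## A Proofs of the Main Results

Unless stated otherwise, constants depend only on the world, $k$, and $s$. We use three standard facts about closed manifolds:

- $\lambda_i\asymp i^{2/m}$, by Weyl's law;
- for each $s$, the norms $\|\phi_i\|_{C^s}$ grow at most polynomially in $i$;
- the space $\mathcal V$ of finite linear combinations of $\phi_0,\phi_1,\dots$ is dense in $C^s(\mathcal M)$.

In particular, $\tau=\sum_{i\ge1}\rho_i$ is finite, and the diffusion map

$$
\Phi:\mathcal M\to\ell^2,\qquad \Phi(z)=\big(\sqrt{\rho_i}\,\phi_i(z)\big)_{i\ge1},
$$

is smooth.

### A.1 Alignment as a transport problem

A *randomized encoder* is a coupling $(Z,Y)$ of $p$ and $q$. Given $(Z,Z')$, it encodes the two states independently as $Y$ and $Y'$. The quantities $\mathcal L(Y)$, $\varepsilon(Y)$, $e_Y$, and $\mathcal E_s(Y)$ are defined as before. Note that $e_Y$ is a seminorm bounded by the $L^2(p)$ norm. Define the residual

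$$
\mathcal R(Y)=\sum_{i\ge1}\rho_i\,e_Y(\phi_i)^2,\qquad
\mathcal R^\star(q)=\inf_{h_\#p=q}\mathcal R(h).
$$

**Lemma A.1.** *Every randomized encoder satisfies*

$$
\mathcal L(Y)=2(K-\tau)+2\mathcal R(Y)\le2K,
\qquad
\mathcal R(Y)=\mathcal R^\star(q)+\tfrac12\varepsilon(Y). \tag{3}
$$

*Moreover, with $A$ ranging over affine maps $\mathbb R^K\to\ell^2$,*

$$
\mathcal R^\star(q)=\inf_Y\mathcal R(Y)=\inf_AW_2^2(\Phi_\#p,A_\#q). \tag{4}
$$

*Proof.* Put $b_i=\mathbb E[\phi_i(Z)Y]$. The variables $1,Y_1,\dots,Y_K$ are orthonormal, so $e_Y(\phi_i)^2=1-\|b_i\|^2$ for $i\ge1$. Expanding $\mathbb E[Y\mid Z]$ in the eigenbasis gives $\mathbb E\langle Y,Y'\rangle=\sum_{i\ge1}\rho_i\|b_i\|^2$. This proves (3).

Minimizing coordinate by coordinate gives

$$
\mathcal R(Y)=\min_A\mathbb E\|\Phi(Z)-AY\|^2,
$$

with minimizer $Ay=(\sqrt{\rho_i}\langle b_i,y\rangle)_i$. Every coupling of $\Phi_\#p$ and $A_\#q$ lifts by disintegration to a coupling of $p$ and $q$. This proves the second equality in (4).

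For the first equality, we approximate couplings by maps in the usual way (cf. Pratelli, 2007). Take refining finite partitions of $\mathcal M$ that generate its Borel sets. On each cell $B$ of positive mass in the $n$-th partition, let $h_n$ push the atomless measure $p(\cdot\mid B)$ to the law of $Y$ given $Z\in B$. Then $h_n$ is feasible, and

$$
\mathbb E[\psi(Z)h_n(Z)]=\mathbb E[\psi(Z)Y]
$$

whenever $\psi$ is constant on these cells. By Bessel's inequality, both sides are 1-Lipschitz in $\psi\in L^2(p)$. Hence $\mathbb E[\phi_ih_n]\to b_i$ for each $i$. Since $\tau<\infty$, dominated convergence gives $\mathcal R(h_n)\to\mathcal R(Y)$. ∎

### A.2 Proof of the characterization of universal targets

*Proof of Theorem 4.2.* Condition 2 implies 1 and 3, because asymptotically optimal sequences exist.

*3 implies 4.* Smooth functions are dense in $L^2(p)$, so $e_{h_n}(\psi)\to0$ for every $\psi\in L^2(p)$. Apply this to the indicators of a partition into $N$ sets of equal mass. The vector of indicators has law $\nu_N$ and is an $L^2$ limit of affine images of $h_n$.

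*1 implies 4.* Fix $\delta>0$. Choose a smooth embedded closed curve in $\mathbb R^N$ through $\mathbf e_1,\dots,\mathbf e_N$. Give it a smooth positive density concentrated near these points, so that $W_2(p,\nu_N)\le\delta$. Condition 1 in this world gives $\limsup_n\inf_AW_2(A_\#q_n,\nu_N)\le\delta$. Now let $\delta\to0$.

*4 implies 2.* Fix $\delta>0$. The measure $\Phi_\#p$ has a finite second moment, so it lies within $W_2$-distance $\delta$ of some measure $N^{-1}\sum_j\delta_{x_j}$ with $N\ge2$. Compose the maps in condition 4 with the fixed linear map $\mathbf e_j\mapsto x_j$. By (4), $\limsup_n\mathcal R^\star(q_n)\le\delta^2$.

Thus $\mathcal R^\star(q_n)\to0$, and (3) gives $\mathcal R(h_n)\to0$. For each $i\ge1$, we get $e_{h_n}(\phi_i)^2\le\mathcal R(h_n)/\rho_i\to0$. The claim follows because $\mathcal V$ is dense in $L^2(p)$. ∎

### A.3 Proof of the lower bound

*Proof of Theorem 4.3.* By (3),

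$$
\varepsilon(h)\le2\mathcal R(h)\le2\,\mathcal E_s(h)\sum_{i\ge1}\rho_i\|\phi_i\|_{C^s}^2=C\,\mathcal E_s(h).
$$

It remains to prove the bounds in $K$ and $\kappa$. Euclidean balls of radius $r\le1$ centered on $\mathcal M$ have $p$-mass comparable to $r^m$. Hence, for each $n\ge1$, there are $n$ disjoint such balls of radius $r=c_0n^{-1/m}$, with centers $x_j$.

Fix a smooth function $\chi$ supported in the open unit ball and equal to 1 on the ball of radius $1/2$. Put $\psi_j(z)=c_1r^s\chi((z-x_j)/r)$. For small $c_1$, every signed sum $\sum_j\pm\psi_j$ has $C^s$ norm at most 1. Also,

$$
\|\psi_j\|_2^2\ge cn^{-1-2s/m},\qquad p(\operatorname{supp}\psi_j)\le C_0/n .
$$

Let $\Pi$ be the orthogonal projection onto the affine functions of $h$, and put $\pi_j=\|\Pi\psi_j\|_2^2/\|\psi_j\|_2^2$. Averaging over independent signs gives

$$
\mathcal E_s(h)\ge\sum_je_h(\psi_j)^2\ge cn^{-2s/m}\Big(1-\frac1n\sum_j\pi_j\Big).
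$$

The $\psi_j$ are orthogonal, so $\sum_j\pi_j\le\operatorname{rank}\Pi\le K+1$. Taking $n=2(K+1)$ gives $\mathcal E_s(h)\ge cK^{-2s/m}$ for arbitrary $h$.

Now let $h$ be feasible and $\kappa=\kappa(q)<\infty$. An affine function $v$ of $h$ with $\|v\|_2=1$ satisfies $\|v\|_4\le\sqrt2\,\kappa^{1/4}$. By Hölder's inequality,

$$
|\langle\psi_j,v\rangle|\le\|\psi_j\|_2\,\|v\|_4\,(C_0/n)^{1/4}.
$$

So $\pi_j\le2(C_0\kappa/n)^{1/2}$. Taking $n=\lceil16C_0\kappa\rceil$ gives $\mathcal E_s(h)\ge c\kappa^{-2s/m}$. ∎

### A.4 Proof of universal optimal recovery

We first construct one encoder with a small residual. We then show that every encoder with a small residual has localized charts and small probe error.

**Lemma A.2 (A well-aligned atlas).** *If $m\le k$, then $\mathcal R^\star(q_{N,k,s})\le CN^{-2s/m}$. If $\mathcal M$ and $p$ are real-analytic, there are $C_1,N_0$, depending only on the world, such that*

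$$
\mathcal R^\star(q_{N,k,s})\le(C_1N^{-1/m})^{2s}\qquad\text{for all }N\ge N_0\text{ and }s\ge1 .
$$

*Proof.* **Step 1: cubes.** The manifold has a finite smooth triangulation (Munkres, 1966, §10). Split each simplex into the $m+1$ regions on which a given barycentric coordinate is largest. Each region is parametrized by

$$
u\in[0,1]^m\longmapsto\frac{(1,u_1,\dots,u_m)}{1+u_1+\dots+u_m},
$$

up to the order of the coordinates. We obtain smooth embeddings $G_1,\dots,G_n:[0,1]^m\to\mathcal M$. Their images $M_i$ cover $\mathcal M$ and overlap in null sets. Put $w_i=p(M_i)>0$.

**Step 2: adjusting the masses.** Let $H=\{\theta\in\mathbb R^n:\sum_i\theta_i=0\}$. The map $\chi\mapsto(\int_{M_i}\chi\,dp)_i$ sends the mean-zero functions in $L^2(p)$ onto $H$. By density, it also sends the mean-zero functions in $\mathcal V$ onto $H$. Choose a linear right inverse $\theta\mapsto\chi_\theta\in\mathcal V$, and let $\xi_\theta\in\mathcal V$ be the mean-zero solution of $D_p\xi_\theta=\chi_\theta$. Let $\Theta\subset H$ be a closed ball around 0 on which $|\chi_\theta|\le1/2$.

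We use the method of Moser (1965). For $\zeta\in[0,1]$, set

$$
p_\zeta=(1+(1-\zeta)\chi_\theta)\,p,\qquad
v_\zeta=\frac{\nabla\xi_\theta}{1+(1-\zeta)\chi_\theta}.
$$

Then $\partial_\zeta p_\zeta+\operatorname{div}(p_\zeta v_\zeta)=0$. The time-one flow $S_\theta$ therefore pushes $p_0$ to $p$. Also, $p_0(M_i)=w_i+\theta_i$.

Pulling back $p_0(\cdot\mid M_i)$ by $G_i$ gives a smooth positive density on the closed cube. Its successive conditional distribution functions form a triangular diffeomorphism that carries it to Lebesgue measure (Rosenblatt, 1952). Let $T_{i,\theta}$ be the inverse of this map, and put $F_i(\theta,\cdot)=S_\theta\circ G_i\circ T_{i,\theta}$. The maps $F_i$ are smooth on the compact set $\Theta\times[0,1]^m$, and

$$
p=\sum_{i=1}^n(w_i+\theta_i)\,F_i(\theta,\cdot)_\#\mathrm{Leb}. \tag{5}
$$

**Step 3: equal boxes.** Choose integers $N_i$ with sum $N$ and $|N_i-Nw_i|\le1$. For $N\ge N_0$, the vector $\theta=(N_i/N-w_i)_i$ lies in $\Theta$, and $N_i\ge Nw_i/2$.

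Divide the $i$-th cube into $N_i$ boxes of equal volume by recursion. A box that must hold $l\ge2$ pieces is cut across its longest side in the ratio $\lfloor l/2\rfloor:\lceil l/2\rceil$. Each part keeps at least a third of that side, so the ratio of longest to shortest side never exceeds 3. The final boxes thus have sides at most $3N_i^{-1/m}$.

Number all the boxes $j=1,\dots,N$. Let box $j$ lie in cube $i(j)$, and let $B_j$ be an affine bijection from $[0,1]^m$ onto it. With $(J,U)$ and $Y$ as in Definition 4.1, set

$$
Z=F_{i(J)}\big(\theta,B_J(U_1,\dots,U_m)\big).
$$

By (5), $Z\sim p$. On each box, replace $\Phi\circ F_{i(j)}(\theta,\cdot)$ by its Taylor polynomial of degree $s-1$ at the center. Together, these polynomials define an affine function $AY$ with

$$
\|\Phi(Z)-AY\|\le\frac{(C_2N^{-1/m})^s}{s!}\,\max_i\sup_{\theta,u}\big\|\mathrm d_u^s(\Phi\circ F_i)\big\|, \tag{6}
$$

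where $C_2$ depends only on the world. The first claim follows from (4). For $N<N_0$, use $\mathcal R^\star\le\tau$.

**Step 4: the analytic case.** We can take the $G_i$ to be analytic. A smooth triangulation is a piecewise $C^1$ limit of its secant maps on suitable subdivisions, and maps sufficiently close to it in this sense are embeddings (Munkres, 1966, §§8–9). Compose such a secant map with the nearest-point projection onto $\mathcal M$, which is analytic. The result is an embedding that is analytic and nondegenerate on each closed simplex. It is onto by invariance of domain.

Next, $\phi_i(z)e^{\sqrt{\lambda_i}y}$ solves the fixed analytic elliptic equation $(D_p+\partial_y^2)v=0$ on $\mathcal M\times(-1,1)$. Solutions of this equation satisfy the interior bounds $|\partial^\beta v|\le C^{|\beta|+1}\beta!\,\|v\|_{L^2}$ (Morrey & Nirenberg, 1957). Hence, in finitely many fixed analytic charts,

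$$
|\partial^\beta\phi_i|\le C^{|\beta|+1}\beta!\,e^{\sqrt{\lambda_i}} .
$$

Since $\sum_i\rho_ie^{2\sqrt{\lambda_i}}<\infty$, the map $\Phi$ is analytic.

The flows, integrals, and inverses in Step 2 preserve analyticity. So $\Phi\circ F_i$ is analytic near $\Theta\times[0,1]^m$. The supremum in (6) is then at most $C_3^s\,s!$, with $C_3$ independent of $s$ and $k$. This proves the second claim. ∎

For a square-integrable random variable $W$, defined jointly with a uniform $U\in[0,1]^k$, write

$$
\delta(W)=\min_{P\in\mathcal P}\|W-P(U)\|_2 .
$$

This is a seminorm that vanishes on constants and is at most $\|W\|_2$. The next lemma says that a variable and its $s$-th power can both be close to $\mathcal P$ only if the variable is nearly constant.

**Lemma A.3 (Powers force localization).** *There is $C=C(k,s)$ such that every bounded $W$ with $\mathbb EW=0$, coupled to $U$ in any way, satisfies*

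$$
\|W\|_{2s}^s\le C\big(\delta(W)^s+\delta(W^s)\big).
$$

*Proof.* Both sides are homogeneous of degree $s$. If the claim fails, there are pairs $(W_n,U_n)$ with $\mathbb EW_n=0$, $\|W_n\|_{2s}=1$, $\delta(W_n)\to0$, and $\delta(W_n^s)\to0$.

The best polynomial approximations of $W_n$ and $W_n^s$ have $L^2$ norm at most 1. Since $\mathcal P$ is finite-dimensional, along a subsequence there are $P,Q\in\mathcal P$ with

$$
\|W_n-P(U_n)\|_2\to0,\qquad\|W_n^s-Q(U_n)\|_2\to0 .
$$

In particular, $\int P=0$ and $\|Q\|_2=1$.

Because $P$ is bounded, $W_n^s-P(U_n)^s\to0$ in probability. So $(P^s-Q)(U_n)\to0$ in probability. The law of this variable does not depend on $n$, and therefore $P^s=Q$ as polynomials. Since $\deg Q\le s-1$, the polynomial $P$ is constant. Its mean is zero, so $P=0$ and $Q=0$. This contradicts $\|Q\|_2=1$. ∎

The residual controls eigenfunctions, whereas Lemma A.3 concerns powers of the coordinates. The following lemma connects the two. For a polynomial $R$ on $\mathbb R^d$, let $|R|$ be the sum of the absolute values of its coefficients.

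**Lemma A.4 (Approximation to high order at a point).** *For every $\eta>0$, there is $C_\eta$ with the following property. For every $a\in\mathcal M$ and every polynomial $R$ of degree at most $s$, some $v=\sum_{i\ge0}v_i\phi_i\in\mathcal V$ satisfies*

$$
\Big(\sum_{i\ge1}v_i^2/\rho_i\Big)^{1/2}\le C_\eta|R|,
\qquad
|R(z)-v(z)|\le\eta\,|R|\,\|z-a\|^s\quad\text{for all }z\in\mathcal M .
$$

*Proof.* Taking the $(s-1)$-jet at $a$ is a continuous map from $C^s(\mathcal M)$ onto a finite-dimensional space. Since $\mathcal V$ is dense, some finite-dimensional subspace of $\mathcal V$ already maps onto it. The same subspace works at all nearby points, with a locally bounded right inverse.

By compactness, there are a finite-dimensional $\mathcal V_0\subset\mathcal V$ and a constant $C_0$ such that, for every $a$, each $\psi\in C^s(\mathcal M)$ shares its $(s-1)$-jet at $a$ with some $\hat v\in\mathcal V_0$ satisfying $\|\hat v\|_{C^s}\le C_0\|\psi\|_{C^s}$.

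By linearity, it suffices to treat the finitely many monomials $R$. Choose $\bar v\in\mathcal V$ with $\|R-\bar v\|_{C^s}\le\eta'$. Take $\hat v$ as above for $\psi=R-\bar v$, and put $v=\bar v+\hat v$. Then $R-v$ has zero $(s-1)$-jet at $a$ and $C^s$ norm at most $(1+C_0)\eta'$.

Geodesic and Euclidean distances on $\mathcal M$ are comparable. Taylor's formula along a minimizing geodesic therefore gives $|R(z)-v(z)|\le C\eta'\|z-a\|^s$, with $C$ independent of $\eta'$ and $a$. Take $\eta'=\eta/C$. As $a$ varies, $v$ stays in a bounded subset of a fixed finite-dimensional subspace of $\mathcal V$. This gives $C_\eta$. ∎

**Lemma A.5 (One chart).** *Let $(Z,U)$ be any random pair with $Z\in\mathcal M$ and $U$ uniform on $[0,1]^k$. Put $r^2=\sum_{i\ge1}\rho_i\,\delta(\phi_i(Z))^2$. Then there is $a\in\mathcal M$ such that*

$$
\mathbb E\|Z-a\|^{2s}\le Cr^2,\qquad
\delta(\psi(Z))\le C\|\psi\|_{C^\sigma}\,r^{\sigma/s}\quad(\sigma=1,\dots,s).
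$$

*The constant does not depend on the law of $(Z,U)$.*

*Proof.* Let $\bar z=\mathbb EZ$, and let $a$ be a point of $\mathcal M$ nearest to $\bar z$. Then $\|Z-a\|\le2\|Z-\bar z\|$. Put $\omega=(\mathbb E\|Z-a\|^{2s})^{1/(2s)}$, which is finite.

For $v\in\mathcal V$, the Cauchy–Schwarz inequality gives $\delta(v(Z))\le(\sum_{i\ge1}v_i^2/\rho_i)^{1/2}r$. By Lemma A.4, every polynomial $R$ of degree at most $s$ thus satisfies

$$
\delta(R(Z))\le|R|\,(C_\eta r+\eta\,\omega^s). \tag{7}
$$

Let $W_l=Z_l-\bar z_l$. Both $W_l$ and $W_l^s$ are polynomials in $Z$ of degree at most $s$, with coefficients bounded in terms of $\mathcal M$ and $s$. Also $\delta(W_l)\le\operatorname{diam}\mathcal M$, so $\delta(W_l)^s\le C\delta(W_l)$. Lemma A.3 and (7) give

$$
\omega^s\le C\sum_{l=1}^d\|W_l\|_{2s}^s
\le C\sum_{l=1}^d\big(\delta(W_l)+\delta(W_l^s)\big)
\le C_4\,(C_\eta r+\eta\,\omega^s),
$$

where $C_4$ does not depend on $\eta$. Fix $\eta=1/(2C_4)$. Then $\omega^s\le Cr$, which is the first claim. Inequality (7) now becomes $\delta(R(Z))\le C|R|r$.

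Let $\|\psi\|_{C^\sigma}\le1$, and choose an extension of norm at most 2. Its Taylor polynomial $R$ of degree $\sigma-1$ at $a$ satisfies $|R|\le C$ and $|\psi(z)-R(z)|\le C\|z-a\|^\sigma$. Hence

$$
\delta(\psi(Z))\le C(r+\omega^\sigma)\le Cr^{\sigma/s},
$$

where the last step uses $r\le\max_{\mathcal M}\|\Phi\|$. ∎

*Proof of Theorem 4.4.* We prove the bounds for every randomized encoder $(Z,Y)$. Draw $(J,U)$ from its conditional law given $Y$ in Definition 4.1. Then $J$ is uniform, and $U$ is uniform given $J$.

Let $\delta_j$, $r_j$, and $a_j$ be the objects of Lemma A.5 for the conditional law of $(Z,U)$ given $J=j$. An affine function of $Y$ may use a different polynomial on each chart. Therefore

$$
e_Y(\psi)^2=\frac1N\sum_j\delta_j(\psi(Z))^2,\qquad
\mathcal R(Y)=\frac1N\sum_jr_j^2 .
$$

Lemma A.5 and Jensen's inequality give

$$
\mathbb E\|Z-a_J\|^{2s}\le C\,\mathcal R(Y),\qquad
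\mathcal E_\sigma(Y)\le\frac CN\sum_jr_j^{2\sigma/s}\le C\,\mathcal R(Y)^{\sigma/s}.
$$

By (3) and Lemma A.2, $\mathcal R(Y)\le CN^{-2s/m}+\varepsilon(Y)/2$. The theorem follows because $N\ge K/D$. ∎

### A.5 Proof of recovery at finite regularization weight

*Proof of Corollary 4.5.* Write $q=q_{N,k,s}$ and $w=W_2(h_\#p,q)$. An optimal coupling gives a randomized encoder $Y\sim q$ with $\|h(Z)-Y\|_2=w$. By the triangle inequality, $\sqrt{\mathcal L(Y)}\le\sqrt{\mathcal L(h)}+2w$. Since $\mathcal L(Y)\le2K$, it follows that $\mathcal L(Y)\le\mathcal L(h)+4\sqrt{2K}\,w$.

We have $\alpha\ge4\sqrt{2K}+1$, and the penalized infimum is at most $\mathcal L^\star(q)$. Hence

$$
\mathcal L(Y)+w\le\mathcal L(h)+\alpha w\le\mathcal L^\star(q)+\varepsilon .
$$

By Lemma A.1, $\mathcal L(Y)\ge\mathcal L^\star(q)$. So $\varepsilon(Y)\le\varepsilon$ and $w\le\varepsilon$.

The best probe of $\psi$ from $Y$ has slope of norm at most $\|\psi\|_2$. Applying the same probe to $h$ gives $e_h(\psi)\le e_Y(\psi)+\|\psi\|_2\,w$. For $\varepsilon\le1$, the randomized form of Theorem 4.4 completes the proof. For $\varepsilon>1$, use $\mathcal E_s\le1$. ∎

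### A.6 Proof of orthogonal identifiability with unknown geometry

*Proof of Theorem 4.6.* The equation $\Delta_{\mathcal M}z=-\lambda z^\perp$ says that $\mathcal M$ is minimal for the analytic metric $e^{-\lambda\|z\|^2/m}\,|dz|^2$. Smooth solutions of analytic elliptic systems are analytic (Morrey, 1958), so $\mathcal M$ and $p$ are analytic. Apply Lemma A.2 with $N=s$, and use $\mathcal R^\star\le\tau$ for the finitely many small $s$. Since $K\le s^{k+1}$,

$$
\mathcal R^\star\le Ce^{-s}\le C\exp\!\big(-K^{1/(k+1)}\big). \tag{8}
$$

The remainder adapts the spectral stability argument of Klindt et al. (2026) and Nicollier et al. (2026a). Take $\phi_i=z_i/\sqrt{c_p}$ for $i\le d$, and put $b_i=\mathbb E[\phi_ih]$. Then

$$
\Gamma:=\mathbb E[h(Z)h(Z')^\top]=\sum_{i\ge1}\rho_ib_ib_i^\top\succeq\rho\sum_{i\le d}b_ib_i^\top .
$$

The last matrix has rank at most $d$ and trace at least $\rho d-\mathcal R(h)$. Hence the $d$ largest eigenvalues of $\Gamma$ satisfy

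$$
\operatorname{tr}(V\Gamma V^\top)\ge\rho d-\mathcal R(h).
$$

Let $B$ be the $d\times d$ matrix with columns $Vb_1,\dots,Vb_d$. By Parseval's identity, $\sum_{i\ge1}\|Vb_i\|^2=d$. Therefore

$$
\operatorname{tr}(V\Gamma V^\top)\le\rho\|B\|_F^2+\rho_{\rm nl}\big(d-\|B\|_F^2\big).
$$

Combining the two bounds gives $d-\|B\|_F^2\le\mathcal R(h)/(\rho-\rho_{\rm nl})$.

The matrix $B$ is the cross-covariance of two whitened vectors, so its singular values $\gamma_i$ lie in $[0,1]$. Thus

$$
\min_{Q\in O(d)}\mathbb E\left\|Vh(Z)-\frac{QZ}{\sqrt{c_p}}\right\|^2
=2\sum_{i\le d}(1-\gamma_i)\le2\big(d-\|B\|_F^2\big)\le\frac{2\mathcal R(h)}{\rho-\rho_{\rm nl}} .
$$

Finally, $2\mathcal R(h)=2\mathcal R^\star+\varepsilon(h)$, and (8) gives the claim. ∎

### A.7 Proof of the instability of whitening

*Proof of Proposition 4.7.* We have $\sum_{i>j}\rho_i\le e^{-t\lambda_{j+1}/2}\sum_ie^{-t\lambda_i/2}$. By Weyl's law, there is an integer $j$ with

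$$
1\le j\le C(\log1/\varepsilon)^{m/2}
\qquad\text{and}\qquad
\sum_{i>j}\rho_i\le\varepsilon/2 .
$$

If $K\le j$, take $h=(\phi_1,\dots,\phi_K)$. This map is optimal by Ky Fan's principle, and Theorem 4.3 gives $\mathcal E_s(h)\ge cj^{-2s/m}$.

If $K>j$, take $h=(\phi_1,\dots,\phi_j,\phi_{L+1},\dots,\phi_{L+K-j})$ with $L\ge j$. Then $\mathcal R(h)\le\varepsilon/2$. The first identity in (3) holds for every centered, whitened map, and $\mathcal R\ge0$. So $h$ is $\varepsilon$-optimal among these maps.

By Theorem 4.3, some $\psi$ with $\|\psi\|_{C^s}\le1$ has squared distance at least $cj^{-2s/m}$ from the span of $\phi_0,\dots,\phi_j$. Its projection onto the remaining coordinates of $h$ tends to zero as $L\to\infty$. For large $L$, we get $\mathcal E_s(h)\ge\tfrac c2j^{-2s/m}$.

In both cases, $j^{-2s/m}\ge c(\log1/\varepsilon)^{-s}$ completes the proof. ∎
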